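\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Monotone VIs Can Be Cubically Harder than Minimization]{For Randomized Methods, Variational Inequalities with Bounded Monotone Operators Can Be Cubically Harder than Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every feasible set and norm, mirror descent has the same guarantee for variational inequalities with bounded monotone operators as for Lipschitz convex minimization. We show that the two problems can nevertheless have different complexities for randomized methods that call the oracle at feasible points. For every $n$ and every small $\varepsilon$, we construct a set and a norm for which minimization to accuracy $\varepsilon$ takes $O(n^{1/3}\varepsilon^{-5}\ln(n/\varepsilon))$ calls, whereas convex-concave saddle point problems need $n$ calls to reach a constant accuracy. The dimension is exponential in $n$; in polynomial dimension the exponent $1/3$ becomes $2/3$. At fixed accuracy, no set and norm give a gap larger than cubic, up to logarithmic factors and a constant factor in the accuracy. We also limit the gain from randomization for $\delta$-monotone operators with $\delta>0$. For monotone operators, we give a set on which this gain is polynomial at one fixed accuracy.
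\end{abstract}

\maketitle

\section{Introduction}

Variational inequalities (VIs) with monotone operators include convex minimization and convex-concave saddle point problems. It is a basic question whether this generality has a price. For Lipschitz operators it does: in the Euclidean setup, the rate $1/N$ of Mirror Prox \cite{Nem04} cannot be improved \cite{OX}, while smooth minimization has the rate $1/N^2$.

For operators that are merely bounded, the known results show no such price. Mirror descent \cite{NY} and cutting plane methods with accuracy certificates \cite{NOR} treat an operator exactly as they treat a subgradient. Alkousa, Alashqar, Stonyakin, Nabhani and Ablaev \cite{Alk} analyze mirror descent with weighted outputs for bounded $\delta$-monotone operators, on an arbitrary convex compact set and in an arbitrary norm. They obtain the bound $O(1/\sqrt N)+\delta$, whose first term is the classical bound for minimization.

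The matching lower bounds also come from minimization. On $\ell_p$ balls they hold for randomized methods as well \cite{NY,BGP}. Mirror descent is nearly optimal for online problems in general setups \cite{SST}, and for offline minimization in many setups \cite{Sri}. Recently, faster rates were found for $\ell_p$ balls that do not match the norm \cite{BGMM,MG,Log}. There too the two problems go together, since the nonsmooth method of \cite{Log} produces a certificate that applies to monotone operators. We know of no earlier example of a set and a norm for which bounded monotone VIs are polynomially harder than Lipschitz convex minimization.

In this paper we construct such an example and determine how large the gap can be. Throughout, the set has diameter at most $2$, operators and subgradients have norm at most $1$, and the oracle is called at feasible points only, as in \cite{Alk}. We prove the following.

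\begin{enumerate}
\item For every $n\ge2$ and $\varepsilon\le1/20$ there are a set and a norm for which a randomized method minimizes convex functions to accuracy $\varepsilon$ in $O(n^{1/3}\varepsilon^{-5}\ln(n/\varepsilon))$ calls. On the same set, every randomized method needs $n$ calls to reach an expected gap below $1/20$, already for saddle point problems. Mirror descent matches this lower bound up to a logarithm at fixed $\varepsilon$. In dimension polynomial in $n$, the same holds with $n^{2/3}$ in place of $n^{1/3}$, up to a logarithmic factor (Corollaries \ref{cor:cubic} and \ref{cor:poly}).

\item The cube is the largest possible gap. For every set and norm, if $N$ randomized calls suffice for minimization to accuracy $\varepsilon$, then a deterministic mirror descent-type method solves monotone VIs to accuracy $O(\varepsilon)$ in $N^3\varepsilon^{-4}$ calls, up to logarithmic factors (Theorem \ref{thm:general}(a)).

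\item For the class of \cite{Alk} with fixed $0<\delta\le\varepsilon$, the same method is optimal among randomized methods for every set and norm. This holds up to factors logarithmic in the number of calls, and a factor $O(\ln(1/\varepsilon))$ in the accuracy (Theorem \ref{thm:general}(b)).

\item For $\delta=0$ there are a set and a norm for which a randomized method reaches the expected gap $0.3$ in $O(n^{2/3}\ln^8n)$ calls, while deterministic methods need $n$ calls to get below $0.4$ (Theorem \ref{thm:rand}).
\end{enumerate}

The main idea is that an antisymmetric coupling lets a variable steer a monotone operator even when the operator has only a small component along that variable. A convex potential cannot do this. Our hard instance is a modification of the classical game of naming the larger number; see \cite{HLM} for its role in online learning. The minimization method combines randomized smoothing \cite{DBW} with calls at running averages \cite{NS}. Cube roots arise in a related way in parallel optimization \cite{Nem94,BJLLS}, and our general lower bound uses the shifted maximum of \cite{Nem94}.

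The paper is organized as follows. Sect.~\ref{sec:fund} fixes the model. Sect.~\ref{sec:hard} constructs the setup and proves the lower bound for VIs. Sect.~\ref{sec:min} gives the minimization method and the separation. Sect.~\ref{sec:general} treats arbitrary setups, Sect.~\ref{sec:rand} gives the randomized method for VIs, and Sect.~\ref{sec:concl} concludes.

\section{Fundamentals}\label{sec:fund}

A \emph{setup} is a finite-dimensional normed space $(\mathbf E,\|\cdot\|)$ with a convex compact set $Q\subset\mathbf E$ of diameter at most $2$. The dual norm is $\|\cdot\|_*$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

\begin{definition}
A Borel operator $F:Q\to\mathbf E^*$ is \emph{bounded} if $\|F(x)\|_*\le1$ on $Q$. It is \emph{$\delta$-monotone} if $\ip{F(x)-F(y)}{x-y}\ge-\delta$ for all $x,y\in Q$, and \emph{monotone} if this holds with $\delta=0$. The accuracy of $\widehat x\in Q$ for the VI with operator $F$ is
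\[
\Gap(\widehat x)=\sup_{u\in Q}\ip{F(u)}{\widehat x-u}\ \ge0 .
\]
\end{definition}

If $F$ is $\delta$-monotone and $\widehat x=\sum_i\lambda_ix^i$ is a convex combination of points of $Q$, then
\begin{equation}\label{eq:cert}
\Gap(\widehat x)\le\max_{u\in Q}\sum_i\lambda_i\ip{F(x^i)}{x^i-u}+\delta .
\end{equation}

\begin{example}[Minimization problem]
Here $F=f'$ is any bounded selection of subgradients of a convex function $f$ on $Q$. The oracle returns $f(x)$ and $f'(x)$, and the error of $\widehat x$ is $f(\widehat x)-\min_Qf$.
\end{example}

\begin{example}[Saddle point problem]
Here $Q=Z\times Z$ and $F=(\nabla_z\varphi,-\nabla_w\varphi)$, where $\varphi(z,w)$ is convex in $z$ and concave in $w$. This operator is monotone, and the duality gap of a point is at least its $\Gap$.
\end{example}

A method knows the setup, calls the oracle at adaptively chosen points of $Q$, and returns $\widehat x\in Q$. Only the calls are counted. For a randomized method, the instance is fixed before the random seed is drawn, and accuracy is measured in expectation.

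We use the standard bound for entropic mirror descent on a simplex.

\begin{lemma}[{\cite[Theorem 2.2]{CL}}]\label{lem:md}
Let $V\subset Q$ be finite and $m\ge1$. Entropic mirror descent on the simplex over $V$, with a suitable constant step size, has the following property. For any $g^1,\dots,g^m$ of dual norm at most $1$, it produces points $s^i\in\conv V$, depending only on $g^1,\dots,g^{i-1}$, such that
\[
\frac1m\sum_{i=1}^m\ip{g^i}{s^i-u}\le\sqrt{\frac{2\ln|V|}{m}}\qquad\forall u\in\conv V .
\]
\end{lemma}

\section{Lower bound for the variational inequality problem}\label{sec:hard}

Fix $n\ge2$ and $0<\rho\le1/48$, and put
\[
\eta=\frac{\rho}{5(n+1)},\qquad \zeta=\frac{\eta}{2(n+1)},\qquad B=\Big\lceil\frac{10n}{\eta}\Big\rceil .
\]
Let $\mathcal T$ be the complete rooted $B$-ary tree of depth $n$. Its number of nodes $M$ satisfies $\ln M=O(n\ln(n/\rho))$. We write $\mu\preceq\nu$, and call $\mu$ an ancestor of $\nu$, if $\mu$ lies on the path from the root to $\nu$, ends included.

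Take unit vectors $a_\nu$, $\nu\in\mathcal T$, that span a Euclidean space $S$ and satisfy $|\ip{a_\mu}{a_\nu}|\le\zeta$ for $\mu\ne\nu$. We use two choices.
\begin{itemize}
\item[(I)] The vectors are orthonormal, so $\dim S=M$.
\item[(II)] $\dim S\le\lceil5\zeta^{-2}\ln M\rceil$. By Hoeffding's inequality, normalized random sign vectors have the required property with positive probability.
\end{itemize}
Let $p_\nu=\sum_{\mu\preceq\nu}a_\mu$ and $P=\conv\{p_\nu:\nu\in\mathcal T\}$. Then
\begin{equation}\label{eq:orth}
\big|\ip{a_\mu}{p_\nu}-\mathbf 1[\mu\preceq\nu]\big|\le\eta/2 .
\end{equation}
On $S$ we consider the norm $|v|=\max_\nu|\ip{a_\nu}{v}|$, and the norm $|\cdot|_P$ with unit ball $\conv\{\pm p_\nu\}$. Define
\begin{equation}\label{eq:setup}
Z=P\times\{v\in S:|v|\le\rho\},\qquad \|(y,v)\|=\max\{|y+v|,\ \rho|y|_P\}.
\end{equation}
The setup is $Q=Z\times Z$ with the norm $\|(z,w)\|=\max\{\|z\|,\|w\|\}$. Its diameter is at most $1+\eta+2\rho\le2$. A linear form of norm one thus sees $y$ either through the perturbed vector $y+v$, or exactly but with the small weight $\rho$.

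\begin{theorem}\label{thm:lower}
In the setup \eqref{eq:setup}, with either choice of vectors, consider a randomized method that makes fewer than $n$ calls. There is a continuously differentiable convex-concave function on $Z\times Z$, with a bounded operator, for which $\Ex\Gap(\widehat x)\ge1/20$. This holds even if the oracle also returns the value of the function.
\end{theorem}

\begin{proof}
\emph{The function.} Let $\nu_0,\dots,\nu_n$ be the path from the root to a uniformly random leaf, and put $a_{\nu_{n+1}}=0$. For $z=(y,v)$ define the linear forms
\[
h_t(z)=\ip{a_{\nu_t}}{y+v}\quad(0\le t\le n+1),\qquad
q_t(z)=\ip{a_{\nu_t}-a_{\nu_{t+1}}}{y}\quad(0\le t\le n).
\]
For $z\in Z$, write $y$ as a convex combination of the $p_\nu$ by a fixed Borel rule that does not depend on the random path. Let $\pi_t(z)$ be the total weight of the nodes whose deepest ancestor on this path is $\nu_t$. Then $\sum_t\pi_t=1$, and \eqref{eq:orth} gives
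\begin{equation}\label{eq:qh}
|q_t-\pi_t|\le\eta,\qquad \Big|h_t-\sum_{s\ge t}\pi_s\Big|\le\rho+\eta/2 .
\end{equation}

Let $\theta$ be the convex $C^1$ function that vanishes on $(-\infty,2\eta]$, is quadratic on $[2\eta,4\eta]$, and equals $q-3\eta$ for $q\ge4\eta$. Put $\alpha_t(z)=\theta(q_t(z))\ge0$. Then $0\le\theta'\le1$ and $\pi_t-4\eta\le\alpha_t\le\pi_t$. Hence on $Z$ we have
\begin{equation}\label{eq:small}
\sum_t\alpha_t\le1,\qquad
\Big|h_t-\sum_{s\ge t}\alpha_s\Big|\le2\rho,\qquad
\Big|1-h_t-\sum_{s<t}\alpha_s\Big|\le2\rho .
\end{equation}
Define
\begin{align*}
\varphi(z,w)={}&\sum_{s=0}^n\alpha_s(z)\big(h_{s+1}(w)+2\rho\big)
+\sum_{t=0}^n\alpha_t(w)\big(1-h_t(z)-2\rho\big)\\
&-\sum_{0\le s<t\le n}\alpha_s(z)\alpha_t(w).
\end{align*}
Each of the three sums approximates the probability that $w$ follows the random path further than $z$ does. They are combined so that the coefficients of the $\alpha_t$ almost cancel.

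\emph{Convexity and boundedness.} By \eqref{eq:small}, the numbers
\[
c_s(w)=2\rho+h_{s+1}(w)-\sum_{t>s}\alpha_t(w),\qquad
\widetilde c_t(z)=2\rho-1+h_t(z)+\sum_{s<t}\alpha_s(z)
\]
lie in $[0,4\rho]$. Up to a term independent of $z$,
\[
\varphi(z,w)=\sum_sc_s(w)\alpha_s(z)-\sum_t\alpha_t(w)h_t(z),
\]
and up to a term independent of $w$,
\[
-\varphi(z,w)=\sum_t\widetilde c_t(z)\alpha_t(w)-\sum_s\alpha_s(z)h_{s+1}(w).
\]
The functions $\alpha_t$ are convex, so $\varphi$ is convex-concave. As linear forms,
\begin{equation}\label{eq:grad}
\begin{aligned}
\nabla_z\varphi&=\sum_sc_s(w)\,\theta'(q_s(z))\,q_s-\sum_t\alpha_t(w)\,h_t,\\
-\nabla_w\varphi&=\sum_t\widetilde c_t(z)\,\theta'(q_t(w))\,q_t-\sum_s\alpha_s(z)\,h_{s+1}.
\end{aligned}
\end{equation}
In each line the second sum has dual norm at most $1$. The first sum is a form in $y$ alone. At $y=p_\nu$ its absolute value is at most $4\rho(1+(n+1)\eta)\le5\rho$, by \eqref{eq:qh}. It is therefore bounded by $5\rho|y|_P$, and its dual norm is at most $5$. So the operator $F$ of the function $\varphi/12$ is bounded. This function is our instance.

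\emph{One call reveals one node.} Call $z\in Z$ \emph{$k$-shallow} if $\sum_{t\ge k}\pi_t(z)\le\eta$. In this case $q_t(z)\le2\eta$ for $t\ge k$, so $\alpha_t$ and its gradient vanish at $z$. Let $\varphi_k$ be obtained from $\varphi$ by deleting every term that contains some $\alpha_t$ with $t\ge k$. Then $\varphi_k$ depends only on $\nu_0,\dots,\nu_k$. It has the same value and gradient as $\varphi$ at every pair of $k$-shallow points.

We may assume that the method makes exactly $n-1$ calls, and we regard its output as the $n$-th point. Fix the seed, and consider the auxiliary run in which call $k$ is answered according to $\varphi_k/12$. Its $k$-th point depends only on $\nu_0,\dots,\nu_{k-1}$. Given these nodes, $\nu_k$ is uniform among $B$ children with disjoint subtrees. So each of the two components of the $k$-th point fails to be $k$-shallow with probability at most $1/(\eta B)$. With probability at least $1-2n/(\eta B)\ge4/5$ there is no failure. On this event, by induction on $k$, the auxiliary run coincides with the true run, and both components of $\widehat x=(\widehat z,\widehat w)$ are $n$-shallow.

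\emph{The gap.} Let $z^*=(p_{\nu_n},0)$ and $u=(z^*,z^*)$. At $u$, only the terms of index $n$ remain in \eqref{eq:grad}, and $h_{n+1}=0$. We have $\alpha_n(z^*)\ge1-4\eta$, and on the above event $h_n(z^*)-h_n(\widehat z)\ge1-\rho-2\eta$. The form $q_n$ varies by at most $5/4$ on $Z$. Therefore
\[
12\ip{F(u)}{\widehat x-u}\ge(1-4\eta)(1-\rho-2\eta)-10\rho\ge1-12\rho\ge\tfrac34 .
\]
The gap is nonnegative, so its mean over the seed and the path is at least $\frac45\cdot\frac1{16}=\frac1{20}$. Some path attains at least this mean.
\end{proof}

Let $V=\{((p_\nu,0),(p_{\nu'},0)):\nu,\nu'\in\mathcal T\}$. We call its elements \emph{vertices}. Every point of $Q$ is within distance $\rho$ of $\conv V$.

\begin{remark}\label{rem:md}
By Lemma \ref{lem:md} and \eqref{eq:cert}, the average of $N$ iterates of entropic mirror descent over $V$ has $\Gap\le2\sqrt{(\ln M)/N}+\rho+\delta$, for every bounded $\delta$-monotone operator.
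\end{remark}

\section{Randomized mirror descent method for the minimization problem}\label{sec:min}

We stay in the setup \eqref{eq:setup}. The method puts random noise into the variable $v$. The next lemma shows that the noise hides small shifts; $\operatorname{TV}$ denotes total variation distance.

\begin{lemma}\label{lem:noise}
Let $r=\rho/\pi$ in case {\rm(I)}, and $r=\rho/\sqrt{8\ln(4M/\rho)}$ in case {\rm(II)}. There is a random vector $v\in S$ with $|v|\le\rho/2$ such that
\[
\operatorname{TV}(v,v+h)\le\rho+\|h\|_2/r\qquad\forall h\in S .
\]
\end{lemma}

\begin{proof}
In case (I), take independent coordinates with density $\psi^2$, where $\psi(s)=\sqrt{2/\rho}\,\cos(\pi s/\rho)$ on $[-\rho/2,\rho/2]$ and $\psi=0$ elsewhere. Let $\Psi^2$ be the joint density. Since $\int\psi\psi'=0$ and $\int(\psi')^2=\pi^2/\rho^2$, the derivative of $\Psi$ along $h$ has $L_2$ norm $\|h\|_2/r$. By the Cauchy--Schwarz inequality, $\operatorname{TV}(v,v+h)\le\|\Psi-\Psi(\cdot-h)\|_{L_2}\le\|h\|_2/r$.

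In case (II), take a centered Gaussian vector with covariance $r^2I$ and condition it on $|v|\le\rho/2$. This condition fails with probability at most $2Me^{-\rho^2/(8r^2)}=\rho/2$. A shift by $h$ changes the unconditioned law by at most $\|h\|_2/r$ in total variation.
\end{proof}

Below, $\xi=((0,v),(0,v'))$, where $v,v'$ are independent and have this law. A fresh $\xi$ is drawn for every call.

A node $\nu$ is \emph{heavy} for $g=(g_1,g_2)\in\mathbf E^*$ if $|\ip{g_l}{(0,a_\nu)}|>\rho/n$ for $l=1$ or $l=2$. If $\|g\|_*\le1$, there are at most $4n/\rho$ heavy nodes. Indeed, the form $v\mapsto\ip{g_l}{(0,v)}$ is bounded by $|v|$, so it equals $\sum_\mu\lambda_\mu\ip{a_\mu}{v}$ with $\sum_\mu|\lambda_\mu|\le1$. Its value at $a_\nu$ is within $\zeta\le\rho/(2n)$ of $\lambda_\nu$.

The method keeps a subtree $T\subset\mathcal T$. To \emph{record} an answer of the oracle means to add its heavy nodes and all their ancestors to $T$. Let $V_T$ be the set of vertices with both nodes in $T$. For an integer $b\ge1$, put
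\[
\tau=\frac{\rho r}{\sqrt{2b}},\qquad J=\Big\lceil\frac1\rho\Big(\frac2\tau+\frac{4n}b\Big)\Big\rceil ,
\]
and let $m$ be the least positive integer with $m\ge4\rho^{-2}\ln(1+8mJn^2/\rho)$.

\begin{algorithm}[!ht]
\caption{Randomized mirror descent on a growing subtree.}\label{alg:min}
\begin{algorithmic}[1]
\STATE Let $T$ consist of the root, and let $x^0$ be the only point of $V_T$.
\FOR{$j=1,\dots,J$}
\STATE Call the oracle at $m$ points $x^{j-1}+\xi$, record the answers, and set $T_j=T$.
\FOR{$i=1,\dots,m$}
\STATE Let $s^{j,i}$ be the point given by Lemma \ref{lem:md} for $V_{T_j}$ and $g^{j,1},\dots,g^{j,i-1}$.
\STATE $x^{j,i}=(x^{j-1}+\tau s^{j,i})/(1+\tau)$, \quad $g^{j,i}=f'(x^{j,i}+\xi)$.
\ENDFOR
\STATE Record $g^{j,1},\dots,g^{j,m}$, and set $x^j=\frac1m\sum_ix^{j,i}$.
\ENDFOR
\STATE Return $\widehat x=\frac1J\sum_{j=1}^Jx^j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:min}
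In the setup \eqref{eq:setup}, for every convex $f$ with a bounded selection of subgradients, Algorithm \ref{alg:min} makes $2mJ$ calls at points of $Q$, and
\[
\Ex f(\widehat x)-\min_Qf\le20\rho .
\]
\end{theorem}

\begin{proof}
Put $\phi(x)=\Ex f(x+\xi)$ and $G(x)=\Ex f'(x+\xi)$ for those $x\in Q$ whose $v$-components satisfy $|v|\le\rho/2$. Then $\phi$ is convex and $1$-Lipschitz, $G(x)$ is its subgradient, and $|\phi-f|\le\rho/2$.

Fix a vertex $u$; it corresponds to two paths from the root. Let $u^j\in V_{T_j}$ be obtained by cutting both paths where they leave $T_j$. On each path, call the first $b$ nodes outside $T_j$ \emph{near}, and the later nodes \emph{far}. Let $d^j\in\mathbf E$ have zero $y$-components, and let each of its $v$-components be the sum of $a_\mu$ over the near nodes of the corresponding path. Define $d^j_+$ in the same way from the far nodes. Since $\|(e,0)-(0,e)\|=\rho|e|_P$ and $|p_\nu-p_\mu|_P\le2$, we have
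\begin{equation}\label{eq:split}
u=u^j+d^j+d^j_++e^j,\qquad\|e^j\|\le2\rho .
\end{equation}
Also $\|d^j\|,\|d^j_+\|\le2$. If no near node is heavy for $g$, then $|\ip g{d^j}|\le2\rho$, and likewise for the far nodes and $d^j_+$.

\emph{Near nodes.} Let $\xi$ be a fresh sample. Suppose that $f'(x^{j-1}+\xi)$ has a heavy node outside $T_j$ on a given one of the two paths. This node is then strictly deeper than all heavy nodes on that path of the $m$ answers in line 3. By exchangeability, this has probability at most $1/(m+1)$. For the two paths together the probability is at most $\rho$.

The $v$-components of $d^j$ have Euclidean norm at most $\sqrt{2b}$. By Lemma \ref{lem:noise}, applied conditionally on $x^{j-1}$ and $T_j$, replacing $\xi$ by $\xi-\tau d^j$ increases this probability by at most $4\rho$. The shifted point is feasible, because $2\tau\le\rho/2$. Thus $\Ex|\ip{G(x^{j-1}-\tau d^j)}{d^j}|\le2\rho+2\cdot5\rho$, and convexity gives
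\begin{equation}\label{eq:near}
\Ex\phi(x^{j-1}-\tau d^j)\le\Ex\phi(x^{j-1})+12\tau\rho .
\end{equation}

\emph{Far nodes.} Let $A_j$ be the event that a far node is heavy for one of $g^{j,1},\dots,g^{j,m}$. On this event, line 8 adds more than $b$ nodes of one of the two paths to $T$. Hence
\begin{equation}\label{eq:far}
\sum_j\Pb(A_j)\le2n/b,\qquad \Ex|\ip{g^{j,i}}{d^j_+}|\le2\rho+2\Pb(A_j).
\end{equation}

\emph{One round.} We have $x^{j,i}-x^{j-1}=\tau(s^{j,i}-x^{j,i})$. The subgradient inequality at $x^{j,i}$, together with \eqref{eq:split}, gives
\begin{align*}
\phi(x^{j,i})&+\tau\ip{G(x^{j,i})}{x^{j,i}-u}\\
&\le\phi(x^{j-1}-\tau d^j)+\tau\ip{G(x^{j,i})}{s^{j,i}-u^j-d^j_+-e^j}.
\end{align*}
All vectors in the last product are determined before the noise of $g^{j,i}$ is drawn. So $G(x^{j,i})$ may be replaced there by $g^{j,i}$ under the expectation. Since $|T_j|\le1+8mJn^2/\rho$, Lemma \ref{lem:md} gives $\frac1m\sum_i\ip{g^{j,i}}{s^{j,i}-u^j}\le\rho$. Averaging over $i$ and using \eqref{eq:near}, \eqref{eq:far} and the convexity of $\phi$, we get
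\[
\Ex\phi(x^j)+\frac\tau m\sum_i\Ex\ip{G(x^{j,i})}{x^{j,i}-u}\le\Ex\phi(x^{j-1})+\tau\big(17\rho+2\Pb(A_j)\big).
\]
Summation over $j$ yields
\[
\frac1{mJ}\sum_{j,i}\Ex\ip{G(x^{j,i})}{x^{j,i}-u}\le17\rho+\frac2{\tau J}+\frac{4n}{bJ}\le18\rho .
\]
The left side is affine in $u$, so this holds for all $u\in\conv V$. By convexity, $\Ex\phi(\widehat x)\le\min_{\conv V}\phi+18\rho$. Passing from $\phi$ to $f$ costs $\rho$, and passing from $\conv V$ to $Q$ costs another $\rho$.
\end{proof}

Two choices of the parameters now give the separation.

\begin{corollary}\label{cor:cubic}
For every $n\ge2$ and $0<\varepsilon\le1/20$ there is a setup with the following properties.
\begin{enumerate}
\item A randomized method solves every minimization problem to expected accuracy $\varepsilon$ in $O(n^{1/3}\varepsilon^{-5}\ln(n/\varepsilon))$ calls, without using function values.
\item Every randomized method with fewer than $n$ calls has $\Ex\Gap\ge1/20$ on some convex-concave saddle point problem with a continuous bounded operator.
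\item Entropic mirror descent reaches $\Gap\le\varepsilon+\delta$ for every bounded $\delta$-monotone operator in $O(n\varepsilon^{-2}\ln(n/\varepsilon))$ calls.
\end{enumerate}
\end{corollary}

\begin{proof}
Take case (I), $\rho=\varepsilon/20$ and $b=\lceil n^{2/3}\rceil$. Then $J=O(n^{1/3}\varepsilon^{-3})$ and $m=O(\varepsilon^{-2}\ln(n/\varepsilon))$. Apply Theorem \ref{thm:min}, Theorem \ref{thm:lower} and Remark \ref{rem:md}.
\end{proof}

\begin{corollary}\label{cor:poly}
Corollary \ref{cor:cubic} also holds with a setup of dimension $O(n^5\varepsilon^{-2}\ln(n/\varepsilon))$, if the bound in {\rm(1)} is replaced by $O(n^{2/3}\varepsilon^{-5}\ln^{3/2}(n/\varepsilon))$.
\end{corollary}

\begin{proof}
Take case (II), $\rho=\varepsilon/20$ and $b=\lceil n^{1/3}\rceil$. Now $1/r=O(\varepsilon^{-1}\sqrt{n\ln(n/\varepsilon)})$, so $J=O(n^{2/3}\varepsilon^{-3}\sqrt{\ln(n/\varepsilon)})$, and $m$ has the same order as before.
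\end{proof}

\section{Mirror descent method for an arbitrary setup}\label{sec:general}

In this section the setup is arbitrary. After a translation, $0\in Q$. Define convex functions on $\mathbf E^*$ by
\[
\Phi_0(\omega)=\max_{u\in Q}\ip\omega u,\qquad
\Phi_{k+1}(\omega)=\sup_{\|g\|_*\le1}\frac{\Phi_k(\omega+2g)+\Phi_k(\omega-2g)}2 .
\]
By induction, $\Phi_k(\omega+\omega')\le\Phi_k(\omega)+\Phi_0(\omega')$, so all subgradients of $\Phi_k$ lie in $Q$. For a number of iterations $K$, consider the method
\begin{equation}\label{eq:lazy}
x^t\in\partial\Phi_{K-t}\Big(-\sum_{i<t}F(x^i)\Big),\quad t=1,\dots,K,\qquad
\overline x=\frac1K\sum_{t=1}^Kx^t .
\end{equation}
This is mirror descent in its dual averaging form, with the time-varying prox-functions $\Phi_{K-t}^*$. Potentials of this kind come from online learning \cite{RSS}, as does the following dimension \cite{RST}.

\begin{definition}
For $A\subset Q$ and $\gamma>0$, let $\fat_\gamma(A)$ be the supremum of the depths $\ell\ge0$ with the following property. For $\sigma\in\{\pm1\}^\ell$ there are forms $g_t$ with $\|g_t\|_*\le1$ and numbers $c_t$, both depending only on $\sigma_1,\dots,\sigma_{t-1}$, and points $x_\sigma\in A$, such that
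\[
\sigma_t(\ip{g_t}{x_\sigma}-c_t)\ge\gamma,\qquad t=1,\dots,\ell .
\]
We put $\fat_\gamma(\emptyset)=-1$.
\end{definition}

The next lemma is essentially known \cite{BPS,RSS,RST}. We include a proof for completeness.

\begin{lemma}\label{lem:fat}
If $\fat_\gamma(Q)\le\ell$, then for every bounded $\delta$-monotone operator the method \eqref{eq:lazy} satisfies
\[
\Gap(\overline x)\le6\gamma+\frac{8\ell}K+4\sqrt{\frac{2\ell\ln(2K+1)}K}+\delta .
\]
\end{lemma}

\begin{proof}
For $x\in\partial\Phi_k(\omega)$ and $\|g\|_*\le1$, convexity gives
\[
\Phi_k(\omega-g)\le\tfrac12\Phi_k(\omega-2g)+\tfrac12\Phi_k(\omega)\le\Phi_{k+1}(\omega)-\ip gx .
\]
Summing along \eqref{eq:lazy} and using \eqref{eq:cert}, we obtain $\Gap(\overline x)\le\Phi_K(0)/K+\delta$. Moreover,
\[
\Phi_K(0)=2\sup\ \Ex\max_{u\in Q}\sum_{t=1}^K\sigma_t\ip{g_t}u ,
\]
where the signs are independent and uniform, and the supremum is over forms $g_t$ of norm at most $1$ that depend on the earlier signs.

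For a nonempty $A\subset Q$ and $\|g\|_*\le1$, let $a(A,g)\in[-2,2]$ be the supremum of the $c$ for which $\{u\in A:\ip gu\ge c\}$ has the same dimension $\fat_\gamma$ as $A$. Both sets
\[
A^\pm=\{u\in A:\pm(\ip gu-a(A,g))>3\gamma\}
\]
have a smaller dimension than $A$. For $A^+$ this follows from the definition. If it failed for $A^-$, then the form $g$ and the threshold $a(A,g)-2\gamma$ would give a depth larger than $\fat_\gamma(A)$.

To each word in $\{0,+,-\}^K$ with at most $\ell$ nonzero letters, associate the following predictor. It starts with $A=Q$. At time $t$ it predicts $a_t=a(A,g_t)$, or $0$ if $A$ is empty, and then replaces $A$ by $A^\pm$ if the $t$-th letter is $\pm$. For every $u$ and $\sigma$, some predictor keeps $u$ in $A$ and is within $3\gamma$ of $\ip{g_t}u$ at all but $\ell$ times. Hence
\[
\max_{u\in Q}\sum_t\sigma_t\ip{g_t}u\le3\gamma K+4\ell+\max_{\text{words}}\sum_t\sigma_ta_t .
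\]
The last maximum is over at most $(2K+1)^\ell$ martingales with increments bounded by $2$. Its mean is at most $2\sqrt{2K\ell\ln(2K+1)}$.
\end{proof}

\begin{theorem}\label{thm:general}
Consider any setup, and let $N\ge2$ and $0<\varepsilon\le1/2$.
\begin{enumerate}
\item[(a)] Suppose that a randomized method with $N$ calls solves every minimization problem to expected accuracy $\varepsilon$. Then, for some $K=O(N^3\varepsilon^{-4}\ln^2(N/\varepsilon))$, the method \eqref{eq:lazy} gives $\Gap\le C\varepsilon+\delta$ for every $\delta\ge0$ and every bounded $\delta$-monotone operator.
\item[(b)] Let $0<\delta\le\varepsilon$. Suppose that a randomized method with $N$ calls gives $\Ex\Gap\le\varepsilon$ for every bounded $\delta$-monotone operator, continuous or not. Then, for some $K=O(N(\delta\varepsilon)^{-2}\ln^2(N/\delta))$, the method \eqref{eq:lazy} gives $\Gap\le C\varepsilon\ln(1/\varepsilon)$ for all these operators.
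\end{enumerate}
\end{theorem}

\begin{proof}
Let $J=N+1$ and $L=\lceil\log_2(2/\varepsilon)\rceil$. In case (a), put $\gamma=5\varepsilon$ and $\kappa=\gamma/(4J)$. In case (b), put $\gamma=5L\varepsilon$ and $\kappa=\delta/4$. Let $b=\lceil8\kappa^{-2}\ln(4J^2)\rceil$. By Lemma \ref{lem:fat} with $\ell=Jb$ and $K=\lceil C\ell\varepsilon^{-2}\ln(\ell/\varepsilon)\rceil$, it suffices to show that $\fat_\gamma(Q)<Jb$.

Suppose not, and take $g_t$, $c_t$, $x_\sigma$ of depth $Jb$. Each $c_t$ lies in the range of $g_t$ on $Q$, so $|\ip{g_t}x-c_t|\le2$ on $Q$. Draw $\sigma$ uniformly, and put
\[
H_j(x)=-\frac1b\sum_{t=(j-1)b+1}^{jb}\sigma_t(\ip{g_t}x-c_t),\qquad j=1,\dots,J .
\]
Then $H_j(x_\sigma)\le-\gamma$. Let $\widetilde H_j=H_j-2j\kappa$ in case (a), and $\widetilde H_j=H_j\mathbf 1[|H_j|>\kappa]$ in case (b). Let $F(x)=\nabla H_j$ for the first $j$ that maximizes $\widetilde H_j(x)$.

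In case (a), $F$ is a subgradient of $f=\max_j\widetilde H_j$. In case (b), with $f=\max_jH_j$, we have
\begin{equation}\label{eq:dsub}
f(y)\ge f(x)+\ip{F(x)}{y-x}-\delta/2,
\end{equation}
so $F$ is $\delta$-monotone. In both cases, if $|H_j(x)|\le\kappa$ for all $j\ge k$, then the answer at $x$ equals the answer computed from $H_1,\dots,H_k$ alone.

Consider the auxiliary run in which call $k$ is answered from $H_1,\dots,H_k$, and regard the output as the point $x^J$. The point $x^k$ depends only on the seed and the first $(k-1)b$ signs. By Azuma's inequality, $\Pb(|H_j(x^k)|>\kappa)\le2e^{-b\kappa^2/8}$ for $j\ge k$. With probability at least $1/2$, none of these events occurs. The auxiliary run is then the true run, and $H_J(\widehat x)\ge-\kappa$.

In case (a), this gives $f(\widehat x)-f(x_\sigma)\ge\gamma-2J\kappa=\gamma/2$. The expected error exceeds $\varepsilon$, a contradiction.

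In case (b), it gives $f(\widehat x)-f(x_\sigma)\ge\gamma-\kappa$. Put $u_0=x_\sigma$ and $u_{k+1}=(u_k+\widehat x)/2$. Since $u_{k+1}-u_k=\widehat x-u_{k+1}$, inequality \eqref{eq:dsub} gives $f(u_{k+1})-f(u_k)\le\Gap(\widehat x)+\delta/2$. Also $f(\widehat x)-f(u_L)\le\varepsilon$. Hence
\[
\gamma-\kappa\le L\big(\Gap(\widehat x)+\delta/2\big)+\varepsilon,
\]
so $\Gap(\widehat x)>3\varepsilon$ with probability at least $1/2$. This is again a contradiction.
\end{proof}

\begin{remark}
For a fixed sufficiently small $\varepsilon$, Corollary \ref{cor:cubic} shows that the exponent $3$ in part (a) cannot be lowered, even if \eqref{eq:lazy} is replaced by an arbitrary randomized method.
\end{remark}

\begin{remark}
The paper \cite{Alk} assumes that the operator is continuous. Part (b) remains true if its hypothesis is made for continuous operators only. To see this, take $\kappa=\delta/8$, and let $\widetilde H_j$ be the soft threshold of $H_j$ at level $\kappa$. Put
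\[
\Lambda_0=0,\qquad
\Lambda_j=\Big(1-\frac{\max_i\widetilde H_i-\max_{i\le j}\widetilde H_i}{2\kappa}\Big)_+,\qquad
F=\sum_{j=1}^J(\Lambda_j-\Lambda_{j-1})\nabla H_j .
\]
This is a continuous convex combination of gradients of pieces with $H_j\ge f-4\kappa$, so \eqref{eq:dsub} holds. If $|H_j(x)|\le\kappa$ for all $j\ge k$, then $F(x)$ again equals the value computed from $H_1,\dots,H_k$. The rest of the proof is unchanged.
\end{remark}

\section{Randomized method for the variational inequality problem}\label{sec:rand}

The previous sections might suggest that randomization never helps for monotone VIs. In a different setup it does.

\begin{theorem}\label{thm:rand}
For all sufficiently large $n$ there is a setup with the following properties. A randomized method gives $\Ex\Gap\le0.3$ for every bounded monotone operator in $O(n^{2/3}\ln^8n)$ calls. Every deterministic method with fewer than $n$ calls has $\Gap\ge0.4$ for some bounded monotone operator, not necessarily continuous.
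\end{theorem}

\begin{proof}
Let $\mathcal T$ be a complete tree of depth $n$ whose inner nodes have more than $(80n)^n$ children. Let $\mathbf E$ be $\mathbb R^{\mathcal T}$ modulo constant vectors, with the norm $\frac12(\max_\nu x_\nu-\min_\nu x_\nu)$. Then $\mathbf E^*$ consists of the vectors with zero sum, with the $\ell_1$ norm. Let $\chi_\nu$ be the indicator of the ancestors of $\nu$ other than the root. Put $\rho=10^{-3}$, and let $Q$ be the image of $\conv\{\chi_\nu\}+[-\rho,\rho]^{\mathcal T}$.

\emph{Deterministic methods.} Assume that there are $n-1$ calls, let $x^n$ be the output, and put $\eta=1/(40n)$. Let $\nu_0$ be the root. When $x^k$ is chosen, the pigeonhole principle gives two children $\nu_k,\nu_k'$ of $\nu_{k-1}$ whose coordinates differ by at most $\eta$ in each of $x^1,\dots,x^k$. Define
\[
\ell_k(x)=\tfrac12(x_{\nu_k'}-x_{\nu_k})-k\eta\quad(k<n),\qquad
\ell_n(x)=\tfrac9{20}(x_{\nu_n'}-x_{\nu_n})-n\eta .
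\]
Let $F(x)$ be the gradient of the first maximal $\ell_k$. It is bounded and monotone. Since $\ell_j(x^k)\le\ell_k(x^k)$ for $j>k$, the answer at $x^k$ does not depend on later choices. At $u=\chi_{\nu_n}$ the only maximal piece is $\ell_n$. Hence $\Gap(x^n)\ge\frac9{20}(1-\eta)\ge0.4$.

\emph{Reduction to paths.} Let $F$ now be any bounded monotone operator, and put $u_\nu=\chi_\nu/2$. For $y\in\conv\{\chi_\nu\}$, the nodes with $y_\mu>1/2$ form the support of some $\chi_\nu$. All coordinates of $y-u_\nu$ then lie in $[0,1/2]$. So every point of $Q$ is within distance $1/4+\rho$ of some $u_\nu$.

Call $\nu$ \emph{alive} if $\ip{F(y)}{y-u_\nu}>3\rho$ for all points $y$ called so far. If no node is alive, the minimax theorem and \eqref{eq:cert} give a weighted average of the called points with $\Gap\le1/4+4\rho$. It therefore suffices to leave no node alive with probability $1-o(1)$.

\emph{The noise.} Let $\beta=1/\ln n$, and let $v$ have independent $N(0,\beta^2)$ coordinates conditioned on $[-\rho/2,\rho/2]$. If $e$ has at most $n$ nonzero coordinates and $\|e\|_2\le\beta^2$, then for every Borel set $A$
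\begin{equation}\label{eq:ratio}
\Pb(v+e\in A)\le3\Pb(v\in A)+n^{-2}.
\end{equation}
Indeed, the ratio of the densities at $v+e$ is at most $3$, unless $\ip ev>\beta^2$ or $v+e$ leaves the cube. Both events have probability $\exp(-\Omega(\ln^2n))$.

\emph{The method.} Put $b=\lceil n^{2/3}\rceil$, $\tau=n^{-1/3}\ln^{-3}n$, $p=c\tau$ with a small absolute constant $c$, and $m=\lceil20p^{-1}\ln n\rceil$. A node $\mu$ is now \emph{heavy} for $g$ if $|g_\mu|>n^{-4}$. The method keeps a subtree $T$, initially the root. To \emph{explore} $x$ means to make $m$ independent calls at $x+v$ and add the heavy nodes and their ancestors to $T$. The size of $T$ stays polynomial in $n$. The \emph{exit} of $\nu$ is its deepest ancestor in $T$.

Every node has a state $x$, initially $0$. We explore $0$ and then perform $\lceil n/b+\tau^{-1}\ln n\rceil$ rounds of three steps.
\begin{enumerate}
\item Make $O(\ln n)$ calls by Lemma \ref{lem:md} over $\{u_\mu:\mu\in T\}$, so that its bound is at most $\rho$.
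\item For every exit $\mu$ of an alive node, with state $x$, explore $x'=(x+\tau u_\mu)/(1+\tau)$.
\item For every alive node whose exit went down by at most $b$ levels in this round, replace $x$ by $x'$. We say that the round is \emph{accepted} for this node.
\end{enumerate}
Alive nodes with the same exit had the same exits in all earlier rounds, so they have the same state. Let $\overline g$ be the mean answer in step (1). An alive node $\nu$ with exit $\mu$ satisfies $\ip{\overline g}{u_\mu-u_\nu}>2\rho$. For different exits these differences have disjoint supports, so step (2) involves at most $1/\rho$ exits. The total number of calls is thus $O(n^{2/3}\ln^8n)$.

For a given $x$, at most $2n^5/p$ nodes have a heavy node of $F(x+v)$ in their subtree with probability above $p$. Exploring $x$ misses each of them with probability at most $n^{-20}$. So with probability $1-o(1)$ the following holds throughout, and we assume it:
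\begin{itemize}
\item[$(*)$] for every explored $x$ and every path, the probability that $F(x+v)$ has a heavy node on this path outside $T$ is at most $p$.
\end{itemize}

\emph{Contraction.} Fix $\nu$, and let $W(x)=\Ex_v\ip{F(x+v)}{x-u_\nu}$. In an accepted round, write $u_\nu-u_\mu=d+d_+$, where $d$ is supported on the nodes added in this round, and $d_+$ on the nodes still outside $T$. Put $h=x'-u_\nu$ and $\widetilde x=x-\tau d-h/n$. Then
\[
x'-\widetilde x=-(\tau-1/n)h-\tau d_+,\qquad x-u_\nu=(1+\tau)h+\tau(d+d_+).
\]
All these vectors are supported on the path to $\nu$, and $\|\widetilde x-x\|_2\le\beta^2$. In particular, $\widetilde x+v\in Q$.

Let $g,\widetilde g,g'$ be the values of $F$ at $x+v$, $\widetilde x+v$, $x'+v$, with the same $v$. By $(*)$ and \eqref{eq:ratio}, except with probability $5p+n^{-2}$, the products of $g$ and $\widetilde g$ with $d$ and $d_+$, and the product of $g'$ with $d_+$, are at most $n^{-3}$ in absolute value. Monotonicity for the pairs $(x,\widetilde x)$ and $(\widetilde x,x')$, shifted by $v$, then gives
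\[
\ip{\widetilde g-g}h\le2n^{-2},\qquad\ip{g'-\widetilde g}h\le4n^{-3}.
\]
Taking expectations, we obtain $W(x')\le W(x)/(1+\tau)+Cp$.

A node that stays alive has at least $\tau^{-1}\ln n$ accepted rounds. Its final state therefore satisfies $W(x)\le2Cc+o(1)\le\rho$, if $c$ is small enough.

\emph{The last calls.} Repeat step (1), and make $m$ fresh calls $g^i=F(x+v^i)$ at each of the at most $1/\rho$ remaining states. Let $G=\Ex_vF(x+v)$. By symmetrization with random signs $\sigma_i$,
\[
\Ex\max_\nu\Big|\Big\langle\frac1m\sum_ig^i-G,\ x-u_\nu\Big\rangle\Big|
\le\frac2m\,\Ex\max_\nu\Big|\sum_i\sigma_i\ip{g^i}{x-u_\nu}\Big| .
\]
Given the $g^i$, we may restrict $\nu$ to the root and the ancestors of their heavy nodes, at a cost of $O(n^{-3})$. There are polynomially many such nodes, so the right side is $O(\sqrt{(\ln n)/m})=o(1)$. Hence, with probability $1-o(1)$, every remaining $\nu$ satisfies $\frac1m\sum_i\ip{g^i}{x+v^i-u_\nu}\le3\rho$. No node is then alive.
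\end{proof}

\section{Conclusion}\label{sec:concl}

We compared variational inequalities with bounded monotone operators and Lipschitz convex minimization on the same set and in the same norm. For randomized methods at fixed accuracy, the first problem can need the cube of the number of calls needed for the second. No larger gap is possible, up to logarithmic factors and a constant factor in the accuracy. We also showed that a fixed $\delta>0$ removes any polynomial gain from randomization, at the price of a logarithmic loss in accuracy, and we gave an example of such a gain for $\delta=0$.

Our separating setups depend on the accuracy, are not balls of their norms, and allow only feasible calls. It remains open whether a separation exists on the unit ball of a norm. It is also open whether the gain in Theorem \ref{thm:rand} can be made cubic, or can hold at arbitrarily small fixed accuracy.

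\end{document}
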